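# Equivalence of Models for Polynomial Learnability with Guaranteed Halting

Claude

*Autonomous unpublished manuscript*

In this paper we ask whether a polynomial learning algorithm that is not told the size of its target can be made to halt in polynomial time on every run. The question was left open by Haussler, Kearns, Littlestone, and Warmuth (1991), whose equivalence theorem covers 42 variants of Valiant's model and omits the 12 that impose this requirement. We prove that these 12 are equivalent to one another, and that all 54 are equivalent for machines with advice and for Blum–Shub–Smale machines. For Turing machines, all 54 are equivalent if and only if promise-BPP equals promise-ZPP. The necessity of this condition is witnessed by a single learnable class, whatever hypothesis space is used. We also find the exact condition for classes whose representations can be recognized efficiently.

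## 1. INTRODUCTION

In the model of Valiant (1984), the time allowed to a learning algorithm grows polynomially with the size $s$ of the target concept. An algorithm that is not told $s$ must therefore meet a deadline that it does not know. The usual remedy is to try larger and larger guesses until some hypothesis passes a statistical test (Benedek and Itai, 1988; Linial *et al.*, 1988). This meets the deadline with high probability, but an unlucky run can go on indefinitely.

Haussler, Kearns, Littlestone, and Warmuth (1991), cited below as HKLW, proved that polynomial learnability is unaffected by many changes in its definition. Their main theorem has one restriction: when $s$ is unknown, the algorithm is only required to halt with high probability. They left open whether the restriction can be removed, and we know of no later work that decides this. We call the excluded models, in which $s$ is unknown and every run must meet the deadline, the *strict* models.

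We determine when the restriction can be removed. The strict models are always equivalent to one another. If machines may read a fixed advice sequence, or compute over the reals at unit cost with real constants, the strict models are equivalent to all the others, with no unproved assumption. For ordinary Turing machines this full equivalence holds if and only if $\mathrm{prBPP}=\mathrm{prZPP}$, that is, if and only if bounded error can always be replaced by zero error for promise problems. We do not decide that conjecture, and our result shows that the Turing machine case cannot be decided without doing so. The conjecture, and hence the equivalence, follows if some language in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ at all large lengths (Impagliazzo and Wigderson, 1997).

After giving definitions in Section 2, we state the main theorem and prove its positive parts in Section 3. As in Pitt and Valiant (1988) and Board and Pitt (1990), we run a learner on the empirical distribution of a sample. We control its true error by the compression argument of Littlestone and Warmuth (1986). Together these ensure that no sequence of examples is unlucky for halting, so that only the coins remain to be dealt with. Where advice is available, the coins can be fixed by the methods of Adleman (1978), Bennett and Gill (1981), and Cucker *et al.* (1995).

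In Section 4 we turn a strict learner into a zero-error algorithm. Kabanets and Cai (2000) showed that certifying the hardness of random truth tables yields zero-error simulations. Consequences of learning general circuits are derived by Fortnow and Klivans (2009) and Oliveira and Santhanam (2017), and Vadhan (2017) relates learning to the refutation of randomly labeled samples. Closest in technique is the work of Li *et al.* (2024), who characterize $\mathrm{prBPP}=\mathrm{prZPP}$ by derandomized reconstruction procedures for pseudorandom generators. Our argument needs something these works do not supply: a concept class that is *provably* learnable under all distributions, but for which a halting guarantee certifies hardness. We build one from the generator of Nisan and Wigderson (1994) and the codes of Sudan *et al.* (2001).

The definitions of HKLW do not require the legal representations of concepts to be efficiently recognizable, and the class of Section 4 uses this freedom. In Section 5 we show that the obstacle remains without it. There the equivalence holds exactly when a restricted form of the conjecture holds, and this form still implies $\mathrm{RP}=\mathrm{ZPP}$.

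## 2. MODELS OF LEARNABILITY AND HALTING

### 2.1. Concepts and Machines

DEFINITION 2.1. Concept classes. For each $n\ge1$ there is a domain $X_n$, whose points have length between $n$ and a polynomial $l(n)$. The index $n$ can be efficiently computed from any point. A *concept class* $\mathbf C$ specifies for each $n$ a family $C_n$ of subsets of $X_n$, a set of strings representing them, and a positive integer $\mathbf{size}(c)$ for each $c\in C_n$. We write $C_{n,s}$ for the concepts in $C_n$ of size at most $s$. An *example* of $c$ is a point labeled by its membership in $c$, and a *sample* is a finite sequence of examples. The *error* of a hypothesis $h$ under a distribution $D$ is $D(h\,\triangle\,c)$.

DEFINITION 2.2. Regular pairs. A pair $(\mathbf C,\mathbf H)$ of classes is *regular* if $\mathbf H$ is polynomially evaluatable and each $H_n$ contains $\emptyset$, $X_n$, and all singletons. Here *polynomially evaluatable* means that membership of a point in a represented hypothesis can be tested in polynomial time.

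This is the condition $\mathbf{regular}_2$ of HKLW, whose measurability assumptions we keep for real domains. We also keep two conventions implicit in their proofs. Representations of $\emptyset$, $X_n$, and $\{x\}$ can be written down in polynomial time, and any output of a learner on examples of a concept in $C_n$ represents a member of $H_n$.

We consider three kinds of machine. *Turing machines* work on points encoded in binary. *Machines with advice* are Turing machines with an extra read-only tape holding one fixed infinite binary sequence, which is part of the program. *Real machines* are those of Blum *et al.* (1989). They work on tuples of reals, perform arithmetic and comparisons at unit cost, and may contain finitely many real constants. A randomized machine of any kind may also flip fair coins. Models are always compared on the same kind of machine. Logarithms are to base 2.

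### 2.2. Standard and Strict Models

A *functional* learner receives a nonempty sample and outputs a hypothesis in time polynomial in the length of the sample. For every $c\in C_{n,s}$ and every distribution, its error must be at most $\varepsilon$ with probability at least $1-\delta$ once the sample size reaches some polynomial in $1/\varepsilon$, $1/\delta$, $n$, and $s$.

A *one-oracle* learner receives $\varepsilon$, $\delta$, $n$, and possibly $s$, and draws random examples on request. It must give the same guarantee in time polynomial in the same parameters.

A *two-oracle* learner instead has oracles *POS* and *NEG* for arbitrary distributions on $c$ and on its complement. With probability at least $1-\delta$ its error must be at most $\varepsilon$ under both. Nothing is required of it when $c$ is $\emptyset$ or $X_n$.

These definitions are varied in four ways.

1. The bounds are polynomial in $\log(1/\delta)$, or polynomial in $1/\delta$, or $\delta$ is fixed at some constant $\delta_0<1$. We denote this choice by $p_1$.
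2. The learner is randomized (*rand*) or deterministic (*det*). We denote this choice by $p_2$.
3. An oracle learner is given $s$ (*s-known*) or is not (*s-unknown*).
4. An oracle learner meets its time bound on every sequence of examples of every $c\in C_{n,s}$ and every sequence of coin flips (*always-halts*). Alternatively, it meets the time and error bounds together with probability at least $1-\delta$ (*usually-halts*).

There are thus 6 functional models and 48 oracle models.

DEFINITION 2.3. Strict models. The 12 oracle models that combine *s-unknown* with *always-halts* are *strict*. The other 42 models are *standard*. We write $\textbf{strict-one}(p_1,p_2)$ and $\textbf{strict-two}(p_1,p_2)$ for the sets of regular pairs that have a learner in the strict model with one oracle and with two oracles, respectively.

THEOREM 2.1 (HKLW, Theorem 3.1). *A regular pair that has a learner in one standard model has a learner in every standard model.*

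We call such a pair *learnable*. The proof of Theorem 2.1 uses the given learner only as a subroutine, so it applies to all three kinds of machine.

### 2.3. Promise Problems

A *promise problem* is a pair $(Y,N)$ of disjoint sets of strings. The following classes refer to randomized Turing machines that run in polynomial time on all inputs and all coin flips.

- The problem is in prBPP if some machine accepts each member of $Y$ with probability at least $2/3$ and each member of $N$ with probability at most $1/3$.
- It is in prcoRP if some machine never rejects a member of $Y$ and rejects each member of $N$ with probability at least $1/2$.
- It is in prZPP if some machine, on each member of $Y\cup N$, gives the right answer with probability at least $1/2$ and otherwise outputs "?".

Clearly $\mathrm{prZPP}\subseteq\mathrm{prcoRP}\subseteq\mathrm{prBPP}$.

## 3. EQUIVALENCE RESULTS FOR THE STRICT MODELS

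We now state the main theorem. The class $\mathbf G$ in part (c) is constructed in Definition 4.1. The explicit pairs of part (d) are those with efficiently recognizable representations and with size measured by representation length (Definition 5.1).

THEOREM 3.1.

(a) *On each kind of machine, a regular pair that has a learner in one strict model has a learner in all 54 models.*

(b) *On machines with advice and on real machines, all 54 models are equivalent for every regular pair.*

(c) *On Turing machines, the following statements are equivalent.*

- (i) *All 54 models are equivalent for every regular pair.*
- (ii) *For some $\mathbf H$, the pair $(\mathbf G,\mathbf H)$ is regular and has a strict learner.*
- (iii) $\mathrm{prBPP}=\mathrm{prZPP}$.

(d) *On Turing machines, all 54 models are equivalent for every explicit regular pair if and only if every $(Y,N)\in\mathrm{prBPP}$ with $Y\in\mathrm{NP}$ is in* prcoRP. *This condition implies $\mathrm{RP}=\mathrm{ZPP}$.*

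*Proof of Theorem 3.1.* With the number of oracles fixed, a learner for $(\log(1/\delta),det)$ serves for every $(p_1,p_2)$, and a learner for any $(p_1,p_2)$ serves for $(\text{fixed }\delta,rand)$. Lemmas 3.1 and 3.2 give

$$
\begin{aligned}
\textbf{strict-two}(\text{fixed }\delta,rand)&\subseteq\textbf{strict-one}(\text{fixed }\delta,rand)\\
&\subseteq\textbf{strict-one}(\log(1/\delta),rand)\\
&\subseteq\textbf{strict-two}(\log(1/\delta),rand),
\end{aligned}
$$

and Lemma 3.3 replaces *rand* by *det* in the last two sets. Hence the 12 strict models coincide. A strict learner is also an *s-known* learner that ignores $s$, so Theorem 2.1 completes part (a).

Part (b) follows from (a) and Lemma 3.7. In part (c), statement (iii) implies (i) by (a) and Lemma 3.5, statement (i) implies (ii) by Lemma 4.1, and (ii) implies (iii) by (a) and Theorem 4.1. Part (d) follows from (a) and Theorem 5.1. ■

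LEMMA 3.1.

$$
\textbf{strict-one}(\text{fixed }\delta,rand)\subseteq\textbf{strict-one}(\log(1/\delta),rand)\subseteq\textbf{strict-two}(\log(1/\delta),rand).
$$

*Proof.* Here the constructions of HKLW apply unchanged. For the first inclusion, their Lemma 3.4 runs the learner $k=O(\log(2/\delta))$ times with accuracy $\varepsilon/4$. It returns the hypothesis that does best on $O(\varepsilon^{-1}\log(3k/\delta))$ new examples. For the second inclusion, their Lemma 3.3 runs the learner with accuracy $\varepsilon/2$ and answers each request from *POS* or *NEG* according to a coin flip.

Neither construction uses $s$ except to pass it to the learner. On every run, each takes time polynomial in $1/\varepsilon$, $\log(1/\delta)$, $n$, and the time taken by the learner. ■

The other two simulations that we need are carried out in HKLW by collecting all the examples or coin flips in advance, which requires knowing $s$. We collect them on demand instead.

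Suppose that each request of a simulated algorithm is served by repeating independent trials until one succeeds. Given $0<\gamma,\eta<1$, we allow the $j$th request at most

$$
w_j=\lceil1/\gamma\rceil\,\lceil\log(j(j+1)/\eta)\rceil
$$

trials. If they all fail, the simulation *times out*. We use three facts.

(T1) The probability of ever timing out on a request whose trials succeed with probability at least $\gamma$ is at most $\sum_j\eta/(j(j+1))=\eta$.

(T2) Suppose that the result of a successful trial has the distribution that the algorithm expects. Then no finite sequence of answers is more likely in the simulation than in a true run. So the probability of finishing with a bad hypothesis and no time-out is at most the failure probability of the algorithm.

(T3) If there are at most $T$ requests, there are at most $Tw_T$ trials.

LEMMA 3.2. $\textbf{strict-two}(\text{fixed }\delta,rand)\subseteq\textbf{strict-one}(\text{fixed }\delta,rand)$.

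*Proof.* Let $A$ be a strict two-oracle learner with failure probability $\delta_0$. Put $\gamma=\varepsilon$, and fix a positive rational $\eta<1-\delta_0$. A trial draws one example, and succeeds if it has the requested label. The new learner first requests one positive and one negative example and discards them. It then simulates $A$. It outputs $\emptyset$ if a positive request times out, and $X_n$ if a negative request times out.

The simulation of $A$ begins only after both labels have been seen. The target is then neither $\emptyset$ nor $X_n$, so the time bound of $A$ applies. By (T3), every run takes polynomial time.

A time-out gives error greater than $\varepsilon$ only if the requested label has probability greater than $\varepsilon$. By (T1), this happens with probability at most $\eta$. If one label has probability zero, a time-out occurs almost surely. Otherwise $A$ is run on the two conditional distributions, and error at most $\varepsilon$ under both implies error at most $\varepsilon$ overall. By (T2), the total failure probability is at most $\delta_0+\eta<1$. ■

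LEMMA 3.3. *In the strict models with either one or two oracles, a learner for $(\log(1/\delta),rand)$ yields a learner for $(\log(1/\delta),det)$.*

*Proof.* We simulate the learner with confidence parameter $\delta/2$ and serve its requests for coins by von Neumann's method, as HKLW do. Put $\gamma=\min(\varepsilon,1/4)$ and $\eta=\delta/2$.

With one oracle, a trial draws two examples and succeeds if their labels differ. The coin is the first label. With two oracles, a trial calls *POS* twice and succeeds if the points differ. The coin records which point is lexicographically smaller. By symmetry, both coins are fair.

After a time-out we draw $8\lceil\log(1/\eta)\rceil$ new examples from the same oracle. With one oracle we output the constant hypothesis given by the most frequent label. With two oracles we output $\{x\}$, where $x$ is the most frequent point. By (T3), every run takes polynomial time.

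If a trial succeeds with probability at least $\gamma$, a time-out has probability at most $\eta$. Otherwise two independent labels (respectively, points) agree with probability greater than $1-\gamma$. Some label (point) then has probability greater than $1-\gamma\ge3/4$, and the corresponding hypothesis meets the error requirement. By Hoeffding's inequality, this label (point) forms a majority of the new examples except with probability at most $\eta$. In either case, (T2) bounds the total failure probability by $\delta/2+\eta=\delta$. ■

We next set up the passage from standard learners to strict ones. Let $A$ be a deterministic functional learner for a regular pair $(\mathbf C,\mathbf H)$. Put $a=\lceil1/\varepsilon\rceil$ and $b=\lceil\log(1/\delta)\rceil$. Choose a polynomial $m(a,n,t)$ with positive integer coefficients such that, from this many examples of any concept in $C_{n,t}$, algorithm $A$ reaches error at most $1/(4a)$ with probability at least $2/3$.

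Our learners work in stages $i=1,2,\ldots$. Let $m_i=m(a,n,2^i)$, and let $M_i$ be the least power of two satisfying

$$
M_i\ge16a\,(m_i\log M_i+b+i+1).\tag{1}
$$

Then $M_i\ge2m_i$. Since $\log M\le2\sqrt M$, every $M\ge(32a(m_i+b+i+1))^2$ satisfies (1). Thus $M_i$ is bounded by a polynomial in $a$, $b$, $n$, and $2^i$.

A *pool* for stage $i$ is a sample $S$ of $M_i$ examples of some concept in $C_n$. A *selection* is a sequence $\tau\in\{1,\ldots,M_i\}^{m_i}$, so a random selection costs $m_i\log M_i$ coin flips. Let $h_{S,\tau}$ be the output of $A$ on the examples of $S$ indexed by $\tau$. We call $\tau$ *good* for $S$ if $h_{S,\tau}$ is wrong on at most $M_i/(4a)$ entries of $S$. This can be tested in time polynomial in $a$, $b$, $n$, and $2^i$.

For a target of size at most $s$, we write $i_0=\max(1,\lceil\log s\rceil)$, so that $s\le2^{i_0}\le2s$.

LEMMA 3.4.

(1) *For every stage-$i$ pool of examples of a concept in $C_{n,2^i}$, at least $2/3$ of the selections are good.*

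(2) *For any target in $C_n$ and any distribution, the probability that a random stage-$i$ pool $S$ has a good selection $\tau$ for which $h_{S,\tau}$ has error greater than $\varepsilon$ is at most $2^{-(b+i+1)}$.*

*Proof.* A random selection gives $m_i$ independent examples from the empirical distribution of the pool. Part (1) is the guarantee of $A$ for that distribution.

For part (2), fix $\tau$ and condition on the entries that it indexes. This determines $h_{S,\tau}$, and at least $M_i/2$ other entries remain independent. If the error of $h_{S,\tau}$ exceeds $\varepsilon\ge1/a$, its number of mistakes on the pool stochastically dominates a binomial variable of mean $M_i/(2a)$. By the Chernoff bound, $\tau$ is then good with probability at most $e^{-M_i/(16a)}$. We sum over the $2^{m_i\log M_i}$ selections and apply inequality (1). ■

For Turing machines we associate a promise problem $(Y_A,N_A)$ with $A$. Its instances are tuples $(1^n,1^a,1^b,1^{2^i},S)$ in which $S$ is a pool for stage $i$. An instance is in $Y_A$ if $S$ is a sample of a concept in $C_{n,2^i}$. It is in $N_A$ if at most $1/3$ of the selections are good. These sets are disjoint by Lemma 3.4(1).

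LEMMA 3.5. *The problem $(Y_A,N_A)$ is in* prBPP. *If it is in* prcoRP, *then $(\mathbf C,\mathbf H)\in\textbf{strict-one}(\log(1/\delta),rand)$.*

*Proof.* For the first claim, accept if one random selection is good. A clock enforces the time bound on inputs outside the promise.

For the second claim, the idea is to move past a stage only when its guess of the size is certain to be too small. Let $R$ be a prcoRP algorithm for the problem, and put $K_i=2(b+i+1)$. Stage $i$ proceeds as follows.

1. Draw a new pool $S$ and $K_i$ random selections. If some selection $\tau$ is good, output $h_{S,\tau}$ and halt.
2. Otherwise run $R$ on the corresponding instance $K_i$ times. If it rejects at least once, go to stage $i+1$.
3. Otherwise output $\emptyset$ and halt.

Let the target be in $C_{n,s}$. Whatever examples are drawn, the instance at stage $i_0$ is in $Y_A$, and $R$ cannot reject it. So no run goes beyond stage $i_0$, and every run takes time polynomial in $a$, $b$, $n$, and $s$.

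Now fix a stage $i$ and its pool. If more than $1/3$ of the selections are good, step 1 finds none with probability at most $(2/3)^{K_i}$. Otherwise the instance is in $N_A$, and step 2 sees no rejection with probability at most $2^{-K_i}$. In both cases step 3 is reached with probability at most $2^{-(b+i+1)}$. Adding the bound of Lemma 3.4(2), the learner fails with probability at most $\sum_{i\ge1}2^{-(b+i)}=2^{-b}\le\delta$. ■

The next lemma makes no complexity assumption. It provides a learner whose halting guarantee depends on its coins alone.

LEMMA 3.6. *On each kind of machine, every learnable regular pair has a randomized one-oracle learner $B$, not given $s$, with the following properties for some polynomial $P=P(1/\varepsilon,\log(1/\delta),n,s)$.*

(1) *For every fixed coin sequence, target, and distribution, $B$ outputs a hypothesis of error greater than $\varepsilon$ with probability at most $\delta$.*

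(2) *Every run on a target in $C_{n,s}$ halts within $2^P$ steps.*

(3) *Given $\varepsilon$, $\delta$, $n$, and $s$, every coin sequence outside a set of probability at most $\delta2^{-(n+s)}$ makes $B$ halt within $P$ steps on all sequences of examples of all concepts in $C_{n,s}$.*

(4) *For almost every infinite coin sequence $\omega$, one polynomial in $1/\varepsilon$, $\log(1/\delta)$, $n$, and $s$ bounds the time of $B$ with coins $\omega$, for all parameters and all sequences of examples of concepts in $C_{n,s}$.*

*Proof.* Fix $n,a,b,i$. We first claim that, as $S$ ranges over all pools, the set of selections good for $S$ takes at most $2^{V_i}$ values, where $V_i$ is an integer polynomial in $a$, $b$, $n$, and $2^i$.

Put $v=M_i(l(n)+2)$. If points are binary strings, there are at most $2^v$ pools, and the claim follows. On a real machine, regard a pool as a point of $\mathbf R^v$ by padding each example and recording its length and label. For a fixed selection, goodness is decided on all pools by a computation tree of polynomial depth $T$. The tree has fewer than $2^T$ tests. Each tests the sign of a rational function whose numerator and denominator have degree at most $2^T$.

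The set of good selections is therefore determined by the signs of at most $J=\max(v,2^{T+1}M_i^{m_i})$ polynomials of degree at most $2^T$. Any $J\ge v$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edJ/v)^v$ sign vectors in $\{-,0,+\}^J$ (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). This proves the claim.

Stage $i$ of $B$ has two steps.

1. For each $j<i$ with $M_j^{m_j}\le2^i$, try every selection for the pool drawn at stage $j$.
2. Draw a new pool and try $V_i+n+a+b+2^i$ random selections for it.

As soon as a good selection is found, $B$ outputs the corresponding hypothesis. Stage $i$ takes time polynomial in $a$, $b$, $n$, and $2^i$.

Lemma 3.4(2) covers all selections at once, so summing it over the stages gives (1). The pool of stage $i_0$ always has a good selection. Step 1 finds it by stage $i_0+m_{i_0}\log M_{i_0}$ unless $B$ has already halted, and this gives (2).

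The positions in the coin sequence used at stage $i$ depend only on $n,a,b,i$. Say that $\omega$ *fails at* $(n,a,b,i)$ if there is a pool for which at least $2/3$ of all selections are good, but none of those read from these positions is good. By the claim, this has probability at most

$$
2^{V_i}\,3^{-(V_i+n+a+b+2^i)}\le2^{-(n+a+b+2^i)}.
$$

If $\omega$ does not fail at $(n,a,b,i_0)$, then $B$ halts by stage $i_0$ on every sequence of examples of every concept in $C_{n,s}$. This gives (3).

The displayed bounds have a finite sum over all $(n,a,b,i)$. By the Borel–Cantelli lemma, almost every $\omega$ fails at only finitely many tuples. For such an $\omega$, let $i^*$ exceed every stage occurring in these tuples. Then $B$ always halts by stage $\max(i^*,i_0)$. Since $i^*$ is a constant, this gives (4). ■

LEMMA 3.7. *On machines with advice and on real machines, every learnable regular pair is in $\textbf{strict-one}(\log(1/\delta),det)$.*

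*Proof.* Fix $\omega$ as in Lemma 3.6(4) and use it in place of the coins of $B$. The resulting learner is correct by Lemma 3.6(1). A machine with advice stores $\omega$ interleaved with the advice of $A$. A real machine stores the constant $x=\sum_{j\ge1}\omega_j4^{-j}$. It reads the next bit by testing whether $4x\ge1$, and then replaces $x$ by $4x$ minus that bit. ■

## 4. STRICT LEARNABILITY AND ZERO-ERROR COMPUTATION

From now on all machines are Turing machines. When a strict learner asks for many examples, it proves beyond doubt that its target is large. We construct a learnable class for which such a proof certifies that a pseudorandom generator works on a given circuit.

Fix a standard binary encoding of Boolean circuits. We assume that an encoding is at least as long as the number of inputs and can be padded to any greater length. Let $\mathbf{CIRC}$ be the class of all subsets of $\{0,1\}^n$, represented by circuits, with size equal to the length of a shortest encoding. For a circuit $\varphi$, let $\mu(\varphi)$ be the fraction of inputs that it accepts.

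DEFINITION 4.1. Let $Q\in\{0,1\}^q$ encode a circuit $Q(u,\rho)$ with two groups of inputs, where $u$ has $k$ bits. A function $f:\{0,1\}^k\to\{0,1\}$ is *likely for* $Q$ if

$$
\Pr_\rho\big[\,Q(u,\rho)=f(u)\text{ for all }u\,\big]\ge1/q.
$$

For any $f$, likely or not, put

$$
c_{Q,f}=\{Q\,u\,0^{q-k}:f(u)=1\}\subseteq\{0,1\}^{2q}.
$$

The class $\mathbf G$ has domain $X_n=\{0,1\}^n$, and $G_n$ consists of all subsets of $X_n$. Every concept is represented by a 0 followed by a list of its points. In addition, when $n=2q$ and $f=Q(\cdot,\rho)$ is likely for $Q\in\{0,1\}^q$, the string $1Q\rho$ represents $c_{Q,f}$. The size of a concept is the length of its shortest representation.

Thus every $c\in G_n$ has size at most $1+n|c|$, and $c_{Q,f}$ has size at most $n+1$ when $f$ is likely for $Q$.

LEMMA 4.1. *The pair $(\mathbf G,\mathbf{CIRC})$ is regular and learnable.*

*Proof.* Regularity is clear. We give a randomized functional learner with fixed confidence.

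Suppose that $n=2q$, that the sample contains a positive example, and that the first $q$ bits of the first such example encode a circuit $Q(u,\rho)$. The learner then tries $3q$ random values of $\rho$. If one of the concepts $c_{Q,Q(\cdot,\rho)}$ is consistent with the sample, it outputs a circuit for that concept. In all other cases it outputs a circuit for the set of positive points in the sample. It runs in polynomial time, and its output is always consistent with the sample.

Let the target be in $G_{n,s}$. Let $\mathcal F$ consist of the subsets of $X_n$ with at most $s$ points, together with all concepts in $G_n$ of the form $c_{Q,Q(\cdot,\rho)}$. Then

$$
|\mathcal F|\le(2^n+1)^s+2^n\le2^{(n+1)s+1}.
$$

If the target has at most $s$ points, or the sample has no positive example, the output is in $\mathcal F$. Otherwise the target is $c_{Q,f}$ with $f$ likely for $Q$, and the learner reads this $Q$. Its output is then in $\mathcal F$ except with probability at most $(1-1/q)^{3q}\le e^{-3}$.

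We finish with the counting argument of Blumer *et al.* (1987). With $m\ge((n+1)s+4)/\varepsilon$ examples, the probability that some member of $\mathcal F$ of error greater than $\varepsilon$ is consistent is at most $|\mathcal F|e^{-\varepsilon m}\le e^{-3}$. So the learner fails with probability at most $2e^{-3}<1/2$. ■

We use the following locally list-decodable code.

LEMMA 4.2 (Sudan *et al.*, 2001; see also Vadhan, 2012, Chapter 7). *For all integers $k\ge1$ and $g\ge2$ there is a code taking each $f:\{0,1\}^k\to\{0,1\}$ to a function $\hat f:\{0,1\}^\ell\to\{0,1\}$, where $k\le\ell=O(k+\log g)$. The table of $\hat f$ can be computed from that of $f$ in time $2^{O(k+\log g)}$.*

*There is a randomized decoder that, given $k$, $g$, and an oracle $w$, outputs a list of randomized oracle machines. The decoder and these machines run in time polynomial in $k$ and $g$. If $w$ agrees with $\hat f$ on at least a fraction $1/2+1/g$ of its inputs, then with probability at least $1/2$ the list contains a machine that, with oracle $w$, computes $f(u)$ with probability at least $2/3$ for every $u$.*

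We need this in a slightly different form. Run the decoder, choose a random member of its list, and take the majority of $O(k)$ runs of that machine. If the right machine is chosen, a union bound shows that at least half of the coin sequences for these runs are correct on all $2^k$ inputs at once. Write $\sigma$ for all the coins used. We obtain an oracle circuit $\mathrm{Dec}^w(u,\sigma)$, constructible in time polynomial in $k$ and $g$, such that whenever $w$ has the stated agreement with $\hat f$,

$$
\Pr_\sigma\big[\,\mathrm{Dec}^w(u,\sigma)=f(u)\text{ for all }u\,\big]\ge1/\mathrm{poly}(k,g).\tag{2}
$$

The next lemma is the reconstruction argument of Nisan and Wigderson (1994), with the predictor of Yao (1982). The choices that are few enough to enumerate are enumerated. The others become the random input of a circuit $Q$.

LEMMA 4.3. *There are an integer constant $\kappa\ge1$ and a deterministic algorithm with the following behavior. The input is a circuit $\varphi$ of length $r\ge2$ and the table of a function $f:\{0,1\}^k\to\{0,1\}$, where $\log r\le k\le r$. In time $2^{O(k^2/\log r)}$ the algorithm outputs a number $\tilde\mu$ and a set $\Lambda$ of circuits $Q(u,\rho)$, each of length $q=r^\kappa$ and with $|u|=k$. If $|\tilde\mu-\mu(\varphi)|\ge1/6$, then $f$ is likely for some $Q\in\Lambda$.*

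*Proof.* Regard $\varphi$ as a function of exactly $r$ bits, some of which may be ignored. Apply Lemma 4.2 with $g=12r$, so that $\ell=O(k)$. Put $t=\lceil\log r\rceil\le\ell$ and $d=\lceil6\ell^2/t\rceil=O(k^2/\log r)$.

A random $\ell$-subset of $\{1,\ldots,d\}$ meets a fixed one in more than $t$ elements with probability at most

$$
\binom{\ell}{t+1}(\ell/d)^{t+1}\le(e/6)^{t+1}<1/r.
$$

Greedy exhaustive search therefore finds $\ell$-subsets $I_1,\ldots,I_r$ with pairwise intersections of size at most $t$, in time $2^{O(d)}$. For $z\in\{0,1\}^d$, put $y_j(z)=\hat f(z|_{I_j})$. Let $\tilde\mu$ be the average of $\varphi(y_1(z),\ldots,y_r(z))$ over all $z$.

We put one circuit into $\Lambda$ for each triple $(j,\theta,z')$, where $1\le j\le r$, $\theta\in\{0,1\}$, and $z'$ is an assignment to the coordinates outside $I_j$. For $v\in\{0,1\}^\ell$, let $z$ equal $v$ on $I_j$ and $z'$ elsewhere. For bits $\xi=(\xi_j,\ldots,\xi_r)$, define

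$$
w_\xi(v)=\theta\oplus\xi_j\oplus\varphi(y_1(z),\ldots,y_{j-1}(z),\xi_j,\ldots,\xi_r),
$$

$$
Q(u,(\xi,\sigma))=\mathrm{Dec}^{w_\xi}(u,\sigma).
$$

For $i<j$, the bit $y_i(z)$ depends on at most $t$ bits of $v$, so it is given by a table with fewer than $2r$ entries. We build these tables into $Q$. Since $k\le r$, the length of $Q$ is bounded by a fixed polynomial in $r$. There are at most $2r2^d$ triples, so the whole computation takes time $2^{O(d)}$.

Now suppose that $|\tilde\mu-\mu(\varphi)|\ge1/6$. Let $\alpha_j$ be the probability that $\varphi$ accepts $y_1(z),\ldots,y_j(z)$ followed by $r-j$ uniform bits, for uniform $z$. Then $\alpha_0=\mu(\varphi)$ and $\alpha_r=\tilde\mu$. Hence $|\alpha_j-\alpha_{j-1}|\ge1/(6r)$ for some $j$.

For this $j$ and $\theta=1$, conditioning on whether $\xi_j=y_j(z)$ gives

$$
\Pr_{z',v,\xi}\big[w_\xi(v)=\hat f(v)\big]=\tfrac12\alpha_j+\tfrac12\big(1-(2\alpha_{j-1}-\alpha_j)\big)=\tfrac12+\alpha_j-\alpha_{j-1}.
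$$

Taking $\theta=0$ complements this probability. So for some fixed $\theta$ and $z'$, the probability over $v$ and $\xi$ is at least $1/2+1/(6r)$. It follows that, for at least a fraction $1/(12r)$ of the strings $\xi$, the function $w_\xi$ agrees with $\hat f$ on at least a fraction $1/2+1/(12r)$ of its inputs.

By (2), the corresponding circuit $Q$ computes all of $f$ with probability at least the reciprocal of a fixed polynomial in $r$. Choose $\kappa$ so that $r^\kappa$ exceeds this polynomial and the length bound above for all $r\ge2$. Padding every circuit to length $r^\kappa$ completes the proof. ■

The reduction needs less than a strict learner. Only the number of examples must be bounded on every run.

DEFINITION 4.2. Let $F$ be a nondecreasing function. An *$F$-bounded learner for* $\mathbf G$ is a randomized one-oracle algorithm with input $n$, using any representation of hypotheses, that satisfies the following. There are a constant $\beta>0$ and a polynomial $p$ such that, for all $n$, $s$, and $c\in G_{n,s}$:

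(1) Under every distribution, with probability at least $\beta$ it halts within $p(n+s)$ steps with a hypothesis of error at most $1/8$.

(2) On every sequence of examples of $c$ and every coin sequence, it asks for at most $F(n+s)$ examples.

A strict one-oracle learner for $\mathbf G$, run with $\varepsilon=1/8$ and constant $\delta$, is $F$-bounded for a polynomial $F$.

LEMMA 4.4. *Suppose that $\mathbf G$ has an $F$-bounded learner. Then there is a randomized algorithm with the following behavior. Its input is a circuit $\varphi$ of sufficiently large length $r$ and an integer $k\le r$ such that*

$$
2^k\ge\max\big(32q,\;2F(4q+1)\big),\qquad q=r^\kappa.\tag{3}
$$

*Every run takes time $2^{O(k^2/\log r)}$. The algorithm outputs "?" with probability at most $1/2$, and any other output is a number $\tilde\mu$ with $|\tilde\mu-\mu(\varphi)|<1/6$.*

*Proof.* Let $B$ be the learner, and put $n=2q$ and $M=2^k$. Consider a circuit $Q(u,\rho)$ of length $q$ with $|u|=k$, and a function $f:\{0,1\}^k\to\{0,1\}$. An *experiment on* $(Q,f)$ runs $B$ for at most $p(n+1+nM)$ steps. Each request is answered with the point $Q\,u\,0^{q-k}$ and the label $f(u)$, for a new uniform $u$. If $B$ asks for more than $M/2$ examples, we stop and say that the experiment *overruns*.

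The algorithm chooses $f$ uniformly at random and computes $\tilde\mu$ and $\Lambda$ by Lemma 4.3. That lemma applies because (3) gives $k\ge\log r$. For each $Q\in\Lambda$, the algorithm performs $\lceil2(q+2)/\beta\rceil$ independent experiments on $(Q,f)$. If every $Q\in\Lambda$ has an experiment that overruns, it outputs $\tilde\mu$. Otherwise it outputs "?". Each experiment takes time $2^{O(k)}$, so the time bound holds.

We first show that a numerical output is always right. If $f$ is likely for $Q$, then $c_{Q,f}$ has size at most $n+1$. In that case $B$ never asks for more than $F(2n+1)\le M/2$ examples, and no experiment on $(Q,f)$ can overrun. So when $\tilde\mu$ is output, $f$ is likely for no member of $\Lambda$. Lemma 4.3 then gives $|\tilde\mu-\mu(\varphi)|<1/6$.

We now bound the probability of "?". Let $\pi(Q,f)$ be the probability that, in one experiment, $B$ halts without overrunning and its hypothesis has error at most $1/8$.

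Fix $Q$ and let $f$ be random. Condition on the coins of $B$, on the $M/2$ values of $u$ prepared for its requests, and on the values of $f$ there. This determines the outcome of the experiment, including the hypothesis if there is one. At least $M/2$ other values of $f$ remain independent and uniform. By Hoeffding's inequality, the hypothesis errs on at most $M/8$ of a fixed set of $M/2$ such points with probability at most $e^{-M/16}$. Hence $E_f\,\pi(Q,f)\le e^{-M/16}$.

Since $\Lambda$ depends on $f$, we sum over all circuits of length $q$ with $|u|=k$. For large $r$,

$$
E_f\sum_Q\pi(Q,f)\le2^qe^{-M/16}\le2^qe^{-2q}\le\beta/8.
$$

By Markov's inequality, with probability at least $3/4$ the chosen $f$ satisfies $\pi(Q,f)\le\beta/2$ for all these $Q$.

Fix such an $f$. Each concept $c_{Q,f}$ has size at most $1+nM$. If its requests were not limited, $B$ would therefore reach error at most $1/8$ within the allotted steps with probability at least $\beta$. So each experiment overruns with probability at least $\beta-\pi(Q,f)\ge\beta/2$. The probability that some $Q\in\Lambda$ has no overrun is then at most $2^qe^{-(q+2)}<1/4$. Altogether, "?" has probability at most $1/2$. ■

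THEOREM 4.1.

(1) *If $\mathbf G$ has an $F$-bounded learner for some polynomial $F$, then $\mathrm{prBPP}=\mathrm{prZPP}$.*

(2) *If for every $\gamma>0$ the class $\mathbf G$ has an $F$-bounded learner with $F(x)=O(2^{x^\gamma})$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* (1) Take a prBPP algorithm and an input $y$. In polynomial time we build a circuit $\varphi$ whose inputs are the coins of the algorithm, so that $\mu(\varphi)$ is the probability of accepting $y$. We pad it if necessary so that its length $r$ is sufficiently large. Since $F$ is a polynomial, (3) holds for some $k=O(\log r)$, and the algorithm of Lemma 4.4 runs in polynomial time. If it outputs "?", so do we. Otherwise we accept exactly when $\tilde\mu>1/2$. On inputs satisfying the promise, this answer is never wrong.

(2) Let $L\in\mathrm{MA}$. For an input $y$, each message of Merlin gives a circuit $\varphi$ describing Arthur's test. We pad it to length $r=|y|^j$ for a constant $j\ge1$. If $y\in L$, some message gives $\mu(\varphi)\ge2/3$. If $y\notin L$, every message gives $\mu(\varphi)\le1/3$.

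Take $\gamma<1/(3j\kappa)$ and $k=\lceil|y|^{1/3}\rceil$. Then (3) holds for all long $y$. A nondeterministic machine guesses the message and the coins of the algorithm of Lemma 4.4, and accepts if the output is a number greater than $1/2$. This recognizes $L$ in time $2^{O(|y|^{2/3})}$. Hence $\mathrm{MA}\subseteq\mathrm{NTIME}(2^n)$.

Impagliazzo *et al.* (2002) proved that $\mathrm{NEXP}\subseteq\mathrm{P/poly}$ implies $\mathrm{NEXP}=\mathrm{MA}$. That equality would now contradict the nondeterministic time hierarchy theorem. ■

Lemma 3.6 gives, without assumptions, a learner that usually takes polynomial time and always takes at most exponential time. Part (2) shows that lowering this worst-case bound to a subexponential one in general, even for the number of examples alone, would prove a circuit lower bound for NEXP.

## 5. STRICT LEARNABILITY AND EXPLICIT CLASSES

We have no efficient test for whether a string $1Q\rho$ is a legal representation in $\mathbf G$. In this section we restrict attention to classes that do have such a test.

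DEFINITION 5.1. A class is *explicit* if the following hold.

1. It is polynomially evaluatable.
2. The size of a concept is the length of its shortest representation.
3. One can decide, in time polynomial in $n$ and the length of a string, whether the string is a point of $X_n$ and whether it represents a concept over $X_n$.

A pair is explicit if both of its classes are.

LEMMA 5.1. *Suppose that every learnable explicit regular pair has a strict learner. Then every $(Y,N)\in\mathrm{prBPP}$ with $Y\in\mathrm{NP}$ is in* prcoRP.

*Proof.* We first make the error one-sided, using the random shifts of Lautemann (1983) as in Buhrman and Fortnow (1999). We then construct concepts that have short names on positive instances and only very long names on negative ones.

By majority voting, there is a polynomial-time test $W(y,\rho)$ that uses $R=\mathrm{poly}(|y|)$ coins and errs on $Y\cup N$ with probability at most $1/(2(R+1))$. For a string $z$ encoding $(y,\sigma_1,\ldots,\sigma_{R+1})$ with $\sigma_j\in\{0,1\}^R$, put

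$$
W'(z,\rho)=\bigwedge_{j=1}^{R+1}W(y,\rho\oplus\sigma_j).
$$

For other strings $z$, put $W'=0$. Let $Y'$ be the set of encodings with $y\in Y$, so that $Y'\in\mathrm{NP}$. Let $N'$ be the set of $z$ for which no $\rho$ satisfies $W'$.

For every $z\in Y'$, a union bound shows that at least half of all $\rho$ satisfy $W'$. For $y\in N$ and random shifts, the probability that $z\notin N'$ is at most $2^R2^{-(R+1)}=1/2$.

It suffices to show that $(Y',N')\in\mathrm{prcoRP}$. Indeed, applying such an algorithm to $y$ with random shifts never rejects $y\in Y$, and rejects $y\in N$ with probability at least $1/4$. Three independent repetitions raise this above $1/2$.

Let $X_n=\{0,1\}^n$. For $n\ge3$, let $C_n$ consist of the concepts $c_z=\{z00,z01\}$ with $z\in\{0,1\}^{n-2}$. For $n\le2$, let $C_n=\{\emptyset\}$. Let $H_n$ consist of $C_n$ together with $\emptyset$, $X_n$, and the singletons, the last three represented in the obvious way. The concept $c_z$ has the following representations, distinguished by tags:

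- in both classes, the *long* representation $(z,1^{2^n})$;
- in $\mathbf C$, every pair $(z,w)$ in which $w$ is a polynomial-length NP witness for $z\in Y'$;
- in $\mathbf H$, every pair $(z,\rho)$ with $W'(z,\rho)=1$.

The pair $(\mathbf C,\mathbf H)$ is explicit and regular.

To see that it is learnable, consider the following functional learner. If the sample has no positive example, it outputs $\emptyset$. Otherwise it reads $z$ from a positive example. If the sample has at least $2^n$ examples, it outputs the long representation of $c_z$. If not, it tries two random values of $\rho$, and outputs $(z,\rho)$ if one satisfies $W'$ and $\emptyset$ otherwise. This takes time polynomial in the length of the sample.

Suppose that $c_z$ has size at most $s$ and that the sample has at least $s+3/\varepsilon$ examples. If $D(c_z)\le\varepsilon$, both possible hypotheses are acceptable. Otherwise a positive example appears except with probability at most $e^{-3}$. Given such an example, there are two cases. If $z\notin Y'$, then $s\ge2^n$, so the long representation is output. If $z\in Y'$, then $c_z$ is output with probability at least $3/4$. The failure probability is thus below $1/2$, and the pair is learnable.

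By assumption and Theorem 3.1(a), the pair has a strict one-oracle learner $B$, which we run with $\varepsilon=1/8$ and $\delta=1/2$. For $z\in Y'$, the size of $c_z$ is polynomial in $n$. So there is a polynomial $T(n)$ that bounds every run of $B$ on every such target.

Given $z$, we simulate $B$ for $T(n)$ steps with target $c_z$ and the uniform distribution on $\{z00,z01,z10,z11\}$. We reject if $B$ has not halted. This never rejects a member of $Y'$.

Now let $z\in N'$. The only member of $H_n$ with error at most $1/8$ is $c_z$, and its only representation in $\mathbf H$ is the long one. So with probability at least $1/2$, algorithm $B$ writes more than $2^n$ symbols. Whenever $2^n>T(n)$, we therefore reject with probability at least $1/2$. The finitely many remaining $z$ are handled by a table. ■

THEOREM 5.1. *Every learnable explicit regular pair has a strict learner if and only if every $(Y,N)\in\mathrm{prBPP}$ with $Y\in\mathrm{NP}$ is in* prcoRP. *These conditions imply $\mathrm{RP}=\mathrm{ZPP}$.*

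*Proof.* One direction is Lemma 5.1. For the other, let $A$ be a deterministic functional learner for an explicit regular pair. The set $Y_A$ is in NP: one checks that the instance is well formed, guesses a representation of length at most $2^i$, and verifies that it is legal and agrees with the pool. Lemma 3.5 then gives a strict learner.

Finally, let $L\in\mathrm{RP}$. Then $L\in\mathrm{NP}$ and $(L,\overline L)\in\mathrm{prBPP}$, so the condition gives $L\in\mathrm{coRP}$. Hence $\mathrm{RP}=\mathrm{ZPP}$. ■

Even for the single explicit pair $(\mathbf{CIRC},\mathbf{CIRC})$, the equivalence has a consequence in complexity theory. This is in the spirit of Kabanets and Cai (2000) and Fortnow and Klivans (2009).

COROLLARY 5.1. *If all 54 models are equivalent for $(\mathbf{CIRC},\mathbf{CIRC})$, then $\mathrm{NEXP}\ne\mathrm{BPP}$.*

*Proof.* Suppose that $\mathrm{NEXP}=\mathrm{BPP}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$, so prefix search finds a shortest circuit consistent with a given sample in randomized polynomial time. There are fewer than $2^{s+1}$ circuits of length at most $s$. The counting argument used in Lemma 4.1 therefore shows that $(\mathbf{CIRC},\mathbf{CIRC})$ is learnable, and by assumption it has a strict one-oracle learner.

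Every concept in $G_{n,s}$ has a circuit of length polynomial in $n$ and $s$, so the same algorithm is a strict learner for $\mathbf G$. Theorem 4.1(2) now gives $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. This contradicts $\mathrm{NEXP}=\mathrm{BPP}\subseteq\mathrm{P/poly}$. ■

Theorem 4.1 allows any hypothesis space, whereas Lemma 5.1 uses a particular one. We do not know the exact condition under which every learnable explicit class has a strict learner when the hypothesis space may be chosen freely.
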